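# A concavity approach for a short proof of the GLR limit theorem in mixed-effects profile monitoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu *et al.* (2023) monitor melt pool temperature profiles with a generalized likelihood ratio (GLR) control chart. Their model has a Gaussian random intercept and stationary Gaussian AR(1) residuals. The in-control parameters are known, and the likelihood is maximized over the mean and the residual variance with the other parameters fixed. Their main theorem states that, along one in-control profile, the two estimators converge to the realized intercept and the true variance, and the GLR statistic converges in distribution to $\frac12\chi^2(2)$. In this article we give a short, self-contained proof. After a classical change of coordinates, concavity of the logarithm places the variance part of the statistic between two nearly equal multiples of one explicit function of a chi-square variable. The central limit theorem then gives the limit law, without any use of the implicitly defined variance estimator. We obtain almost sure convergence of the estimators and both the conditional and unconditional limit laws. The other theorems and corollaries of Xu *et al.* follow in a few lines each.

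**KEYWORDS:** Profile monitoring; mixed-effects model; generalized likelihood ratio; asymptotic distribution; concavity

## 1. Introduction

In metal additive manufacturing, each printed layer produces a long and autocorrelated temperature profile, and an anomaly should be signaled before the layer is finished. Mixed-effects models are an established tool for correlated profiles, in both linear (Jensen *et al.*, 2008) and nonparametric (Qiu *et al.*, 2010) settings. Xu *et al.* (2023) combined a neural network mean with a random intercept and AR(1) residuals, and built a $T^2$ chart and a Generalized Likelihood Ratio (GLR) chart that are updated within a profile. The control limit of the GLR chart rests on their Theorem 3, which describes the In Control (IC) behavior as the profile grows. We regard it as their main theorem.

Likelihood inference in related models has been studied extensively. Wilks (1938) obtained chi-square limits for regular parametric models. Crainiceanu and Ruppert (2004) derived spectral representations of likelihood ratio statistics in linear mixed models with one variance component, and theirs is the closest earlier method. Their hypotheses restrict the variance component, whereas here the random-effect variance is known and the mean and residual variance are tested. Shedden and Ekvall (2026) studied score inference for the residual variance in a one-way random-effects model, with a growing number of groups instead of one growing profile.

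Two features prevent a routine proof. First, all observations share one random intercept, so the information about the mean stays bounded. The mean cannot be estimated consistently, and Wilks' theorem does not apply directly. Second, the covariance matrix is not proportional to the residual variance, so the variance estimator is not the usual residual mean square. Xu *et al.* (2023) characterize it by an implicit equation and express the GLR statistic as a sum of four terms, three of which involve the solution of that equation.

To avoid this algebra, we bound the maximum of the likelihood instead of evaluating it. In suitable coordinates, the second difficulty is confined to a single term $\ln(1-\eta+\eta v)$, where $v$ is the variance ratio and $0<\eta<1$. This term is handled by the chord and tangent bounds

$$\eta\ln v\;\le\;\ln(1-\eta+\eta v)\;\le\;\eta(v-1),\qquad v>0. \tag{1}$$

The resulting proof needs no formula for the inverse of the AR(1) matrix, no rank-one inversion or determinant identity, no four-term decomposition, and no limit distribution for the variance estimator. It uses no result of Xu *et al.* (2023).

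The change of coordinates is classical. It is the whitening of generalized least squares (Aitken, 1936) followed by a rotation of Helmert type (see Kolev and Āzacis, 2022). Our contribution is the two-sided bound obtained from (1), which we have not seen elsewhere, and the proof built on it. The original proof appears in an online supplement that was not available to us, so our comparison is with the development in the main text of Xu *et al.* (2023). We know of no other proof.

Section 2 sets up the model and diagonalizes the likelihood. Section 3 states the results, and Section 4 concludes. The whole proof of the main theorem consists of Section 2.2 and Appendices B and C.

## 2. Mixed-effects modeling of a single profile

In this section, we first define the model and the GLR statistic, and then reduce the likelihood to a function of two scalar statistics.

### 2.1. Model formulation

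Fix one profile and subtract the known IC mean function. The first $t\ge2$ residuals form the vector

$$\boldsymbol\zeta=(\mu_\xi+\xi)\mathbf 1+\boldsymbol\gamma,\qquad \xi\sim N(0,\sigma_\xi^2),\qquad \boldsymbol\gamma\sim N(\mathbf 0,\sigma_\gamma^2\mathbf R), \tag{2}$$

where $\mathbf 1$ is the vector of $t$ ones, $\xi$ is independent of the sequence $\gamma_1,\gamma_2,\dots$, and $\mathbf R=(\omega^{|j-k|})_{j,k\le t}$ is the positive definite AR(1) correlation matrix with $|\omega|<1$. The profile is IC if $\mu_\xi=0$ and $\sigma_\gamma^2=\sigma_0^2$, where $\sigma_0^2>0$ is known.

As in Theorems 2 and 3 of Xu *et al.* (2023), $\omega$ and $\sigma_\xi^2>0$ are fixed at their known IC values. Let $\ell(\mu_\xi,\sigma_\gamma^2)$ be the log-likelihood of $\boldsymbol\zeta\sim N(\mu_\xi\mathbf 1,\ \sigma_\xi^2\mathbf 1\mathbf 1'+\sigma_\gamma^2\mathbf R)$. The GLR statistic is

$$GLR(t)=\sup_{\mu_\xi\in\mathbb R,\ \sigma_\gamma^2>0}\ell(\mu_\xi,\sigma_\gamma^2)-\ell(0,\sigma_0^2),$$

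and the maximizers are denoted by $\hat\mu_\xi(t)$ and $\hat\sigma_\gamma^2(t)$. We often suppress the dependence on $t$.

### 2.2. Likelihood reduction via whitening and rotation

Define

$$n=t-1,\qquad v=\frac{\sigma_\gamma^2}{\sigma_0^2},\qquad m=\frac{\mathbf 1'\mathbf R^{-1}\mathbf 1}{\sigma_0^2},\qquad \eta=\frac1{1+m\sigma_\xi^2}\in(0,1).$$

The eigenvalues of $\mathbf R$ do not exceed its largest absolute row sum, which is at most $K=(1+|\omega|)/(1-|\omega|)$. Hence

$$m\ge \frac{t}{K\sigma_0^2}. \tag{3}$$

The vector $\mathbf R^{-1/2}\mathbf 1/\sigma_0$ has length $\sqrt m$. Choose an orthogonal matrix $\mathbf Q$ that maps it to $\sqrt m\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector, and let $\mathbf A=\mathbf Q\mathbf R^{-1/2}/\sigma_0$. Then $\mathbf A\mathbf 1=\sqrt m\,\mathbf e_1$ and $\sigma_0^2\mathbf A\mathbf R\mathbf A'=\mathbf I$. Model (2) becomes

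$$\mathbf z=\mathbf A\boldsymbol\zeta=(\mu_\xi+\xi)\sqrt m\,\mathbf e_1+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon=\mathbf A\boldsymbol\gamma\sim N(\mathbf 0,v\mathbf I). \tag{4}$$

The coordinates of $\mathbf z$ are therefore independent, with $z_1\sim N(\mu_\xi\sqrt m,\ v+m\sigma_\xi^2)$ and $z_j\sim N(0,v)$ for $j\ge2$. Put $S=z_2^2+\dots+z_t^2$, which is positive almost surely. Since $\mathbf A$ does not depend on $(\mu_\xi,v)$,

$$-2\ell=\frac{(z_1-\mu_\xi\sqrt m)^2}{v+m\sigma_\xi^2}+\ln(v+m\sigma_\xi^2)+\frac Sv+n\ln v+\text{constant}.$$

For every $v$, this is minimized at $\hat\mu_\xi=z_1/\sqrt m$, where the first term vanishes. Subtracting from the value at $(\mu_\xi,v)=(0,1)$ gives

$$2\,GLR(t)=\frac{\hat\mu_\xi^2}{\sigma_\xi^2+1/m}+W,\qquad W=\sup_{v>0}D(v), \tag{5}$$

where

$$D(v)=S\Big(1-\frac1v\Big)-n\ln v-\ln(1-\eta+\eta v). \tag{6}$$

## 3. Asymptotic analysis for online monitoring

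In this section, we treat the two control charts in turn and then recover their computing formulas. All statements assume the setting of Section 2.1.

### 3.1. $T^2$ control chart

Let $\boldsymbol\Sigma_0=\sigma_\xi^2\mathbf 1\mathbf 1'+\sigma_0^2\mathbf R$ and $T^2(t)=\boldsymbol\zeta'\boldsymbol\Sigma_0^{-1}\boldsymbol\zeta/t$. Proposition 1 combines Theorem 1 and Corollary 1 of Xu *et al.* (2023). Appendix A derives it from (4).

**Proposition 1.** *Suppose $\sigma_\gamma^2=\sigma_0^2$. If $\mu_\xi=0$, then $tT^2(t)\sim\chi^2(t)$. For any fixed $\mu_\xi$, as $t\to\infty$,*

$$(\mu_\xi\mathbf 1)'\boldsymbol\Sigma_0^{-1}(\mu_\xi\mathbf 1)\to\frac{\mu_\xi^2}{\sigma_\xi^2},\qquad \sqrt{t/2}\,\big(T^2(t)-1\big)\xrightarrow{d}N(0,1).$$

A mean shift moves only one of the $t$ coordinates in (4), so its effect on $T^2(t)$ is averaged away. In the GLR statistic (5), that coordinate keeps a term of its own.

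### 3.2. GLR-based control chart

Let $h(x)=x-1-\ln x$, which is nonnegative for $x>0$. The key step is the following deterministic lemma, proved in Appendix B.

**Lemma 1.** *Let $n\ge1$, $S>0$ and $0<\eta<1$, and put $u=S/(n+\eta)$. Then*

$$n\,h(u)\;\le\;W\;\le\;(n+\eta)\,h(u). \tag{7}$$

*Moreover, $D$ has a unique maximizer $\hat v$, and $S/(n+1)<\hat v<S/n$.*

The upper bound in (7) is the textbook likelihood ratio statistic for a normal variance, with $n+\eta$ degrees of freedom. Thus the coordinate that carries the random intercept acts like a fraction $\eta$ of one observation. The lemma also shows that $\hat\sigma_\gamma^2=\sigma_0^2\hat v$ is well defined almost surely.

We can now state the main theorem, with the modes of convergence made explicit. Appendix C contains its proof.

**Theorem 1** (Xu *et al.*, 2023, Theorem 3). *For an IC profile, as $t\to\infty$,*

$$\hat\mu_\xi(t)\to\xi\quad\text{and}\quad\hat\sigma_\gamma^2(t)\to\sigma_0^2\qquad\text{almost surely},$$

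*and*

$$GLR(t)\xrightarrow{d}\frac12\Big(V+\frac{\xi^2}{\sigma_\xi^2}\Big)\sim\frac12\chi^2(2),$$

*where $V\sim\chi^2(1)$ is independent of $\xi$. Conditionally on $\xi=x$, for any real $x$, the limit law is that of $\frac12(V+x^2/\sigma_\xi^2)$.*

Because Lemma 1 is deterministic, it applies equally to out-of-control profiles. This gives Corollary 2 of Xu *et al.* (2023), as shown in Appendix D.

**Corollary 1.** *For any fixed $\mu_\xi$, as $t\to\infty$:*

*(1) If $\sigma_\gamma^2=\sigma_0^2$, then $GLR(t)\xrightarrow{d}\frac12\big(V+(\mu_\xi+\xi)^2/\sigma_\xi^2\big)$, with $V$ as in Theorem 1.*

*(2) If $\sigma_\gamma^2=(1+\delta)\sigma_0^2$ with $\delta>-1$, then almost surely*

$$GLR(t)=\tfrac12(t-1)\big(\delta-\ln(1+\delta)\big)+o(t).$$

### 3.3. Computing formulas for online updating

Xu *et al.* (2023) update three quantities recursively: $M_1=\boldsymbol\zeta'\mathbf R^{-1}\boldsymbol\zeta$, $M_2=\mathbf 1'\mathbf R^{-1}\boldsymbol\zeta$ and $M_3=\mathbf 1'\mathbf R^{-1}\mathbf 1$. Proposition 2 is their Theorem 2 in our notation. It is not needed for Theorem 1, and we verify it in Appendix E for completeness.

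**Proposition 2.** *Let $t\ge2$ and $w=1-\eta+\eta\hat v$. Almost surely,*

$$\hat\mu_\xi=\frac{M_2}{M_3},\qquad \sigma_0^2S=M_1-\frac{M_2^2}{M_3},\qquad n\hat\sigma_\gamma^2=\sigma_0^2S-\frac{(\hat\sigma_\gamma^2)^2}{\hat\sigma_\gamma^2+\sigma_\xi^2M_3},$$

$$2\,GLR(t)=n\,h(\hat v)+h(w)+\frac{\hat\mu_\xi^2}{\sigma_\xi^2+1/m}+\frac{\eta(1-\eta)(\hat v-1)^2}{w}.$$

The bounds (7) can therefore be computed from $M_1,M_2,M_3$ without solving for $\hat v$. They differ by the factor $1+\eta/n$, which is $1+O(t^{-2})$ by (3). For the simulation parameters of Xu *et al.* (2023), namely $\sigma_\xi^2=1$, $\sigma_0^2=0.25$ and $\omega=0.5$, inequality (3) gives $\eta/n\le 3/\{(4t+3)(t-1)\}$. This is below $0.8\%$ at $t=10$ and below $0.008\%$ at $t=100$.

## 4. Conclusion and discussion

In this article, we proved the GLR limit theorem of Xu *et al.* (2023) from one change of coordinates, two bounds on a logarithm, and standard facts about chi-square variables. One degree of freedom in the limit comes from the realized random intercept, and the other from the fluctuation of the residual sum of squares. The AR(1) structure enters only through (3). The lemma, theorem, corollary and propositions therefore hold for any Gaussian residual sequence whose correlation matrices are known, positive definite, and have uniformly bounded eigenvalues.

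Two issues lie outside both the original theorem and this article. First, we do not cover maximization over $\omega$ or estimation of the IC parameters. Second, the theorem concerns the statistic at a single time, so it does not determine the false alarm probability over a whole profile.

## Appendix A. Proof of Proposition 1

By Section 2.2, $\mathbf A\boldsymbol\Sigma_0\mathbf A'=\operatorname{diag}(1/\eta,1,\dots,1)$. Hence, using (3),

$$tT^2(t)=\eta z_1^2+S,\qquad (\mu_\xi\mathbf 1)'\boldsymbol\Sigma_0^{-1}(\mu_\xi\mathbf 1)=\eta m\mu_\xi^2=\frac{\mu_\xi^2}{\sigma_\xi^2+1/m}\to\frac{\mu_\xi^2}{\sigma_\xi^2}.$$

Here $\sqrt\eta\,z_1\sim N(\mu_\xi\sqrt{\eta m},1)$ is independent of $S\sim\chi^2(t-1)$. For $\mu_\xi=0$ this gives $tT^2(t)\sim\chi^2(t)$. For any fixed $\mu_\xi$, the nonnegative term $\eta z_1^2$ has bounded expectation. The central limit theorem and Slutsky's theorem then give $(\eta z_1^2+S-t)/\sqrt{2t}\xrightarrow{d}N(0,1)$. ∎

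## Appendix B. Proof of Lemma 1

The left inequality in (1) is concavity of the logarithm between the points $1$ and $v$. The right inequality is $\ln y\le y-1$.

Substitute $S=(n+\eta)u$ in (6). By the left inequality, for every $v>0$,

$$D(v)\le(n+\eta)\Big(u-\frac uv-\ln v\Big)=(n+\eta)\big[h(u)-h(u/v)\big]\le(n+\eta)h(u).$$

By the right inequality at $v=u$,

$$D(u)\ge(n+\eta)(u-1)-n\ln u-\eta(u-1)=n\,h(u).$$

This proves (7). For the maximizer, note that

$$vD'(v)=\frac Sv-n-\frac{\eta v}{1-\eta+\eta v}. \tag{8}$$

The last fraction increases with $v$ and lies in $(0,1)$. Thus (8) is strictly decreasing, positive at $v=S/(n+1)$, and negative at $v=S/n$. Its only zero lies between these points and is the unique maximizer of $D$. ∎

## Appendix C. Proof of Theorem 1

For an IC profile, (4) gives

$$\hat\mu_\xi-\xi=\frac{\varepsilon_1}{\sqrt m}\sim N(0,1/m),\qquad S=\sum_{j=2}^t\varepsilon_j^2\sim\chi^2(n). \tag{9}$$

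Both quantities are functions of $\boldsymbol\gamma$ alone.

*The estimators.* By (3), (9) and the fourth central moments of the normal and chi-square laws,

$$E(\hat\mu_\xi-\xi)^4=\frac3{m^2}=O(t^{-2}),\qquad E\Big(\frac Sn-1\Big)^4=\frac{12(n+4)}{n^3}=O(t^{-2}).$$

These are summable in $t$. Markov's inequality and the first Borel–Cantelli lemma give $\hat\mu_\xi\to\xi$ and $S/n\to1$ almost surely. By Lemma 1, $\hat\sigma_\gamma^2=\sigma_0^2\hat v\to\sigma_0^2$ almost surely.

*The statistic.* Since $0<\eta<1$, the central limit theorem for $\chi^2(n)$ gives

$$\sqrt{\frac n2}\,(u-1)=\frac n{n+\eta}\cdot\frac{S-n-\eta}{\sqrt{2n}}\xrightarrow{d}N(0,1).$$

Also $u\to1$ almost surely, and $h(x)=\frac12(x-1)^2(1+o(1))$ as $x\to1$. Hence $n\,h(u)\xrightarrow{d}\chi^2(1)$. By (7), $W$ equals $n\,h(u)$ times a factor in $[1,1+1/n]$, so $W\xrightarrow{d}\chi^2(1)$.

The variable $W$ is a function of $S$ and is therefore independent of $\xi$. Thus $(W,\xi)\xrightarrow{d}(V,\xi)$, with $V\sim\chi^2(1)$ independent of $\xi$. The first term of (5) tends to $\xi^2/\sigma_\xi^2$ almost surely, because $\hat\mu_\xi\to\xi$ and $m\to\infty$. Slutsky's theorem gives

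$$2\,GLR(t)\xrightarrow{d}V+\frac{\xi^2}{\sigma_\xi^2}.$$

The limit is a sum of two independent $\chi^2(1)$ variables, so it is $\chi^2(2)$. Finally, conditioning on $\xi=x$ leaves the law of the sequence $\gamma_1,\gamma_2,\dots$ unchanged. The same argument with the constant $x$ in place of $\xi$ gives the conditional limit. ∎

## Appendix D. Proof of Corollary 1

(1) By (4), the relations (9) hold with $\mu_\xi+\xi$ in place of $\xi$. The convergence argument of Appendix C applies with this substitution.

(2) Now (4) gives $\hat\mu_\xi-\mu_\xi-\xi\sim N(0,(1+\delta)/m)$ and $S/(1+\delta)\sim\chi^2(n)$. The fourth-moment argument of Appendix C yields $\hat\mu_\xi\to\mu_\xi+\xi$ and $u\to1+\delta$ almost surely. Hence, almost surely, the first term of (5) is bounded and, by (7), $W/n\to h(1+\delta)=\delta-\ln(1+\delta)$. ∎

## Appendix E. Proof of Proposition 2

Since $\mathbf A'\mathbf A=\mathbf R^{-1}/\sigma_0^2$, we have $M_1=\sigma_0^2(z_1^2+S)$, $M_2=\sigma_0^2\sqrt m\,z_1$ and $M_3=\sigma_0^2m$. The first two formulas follow. Setting (8) to zero gives

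$$S=n\hat v+\frac{\eta\hat v^2}{w}=n\hat v+\frac{\hat v^2}{\hat v+m\sigma_\xi^2},$$

and multiplication by $\sigma_0^2$ gives the third. Using $\hat v=w+(1-\eta)(\hat v-1)$ and $\eta(\hat v-1)=w-1$,

$$S\Big(1-\frac1{\hat v}\Big)=\Big(n+\frac{\eta\hat v}{w}\Big)(\hat v-1)=n(\hat v-1)+(w-1)+\frac{\eta(1-\eta)(\hat v-1)^2}{w}.$$

Substituting this into (6) and (5) gives the last formula. ∎
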